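# A Short Analysis of Clique Estimation from Incomplete Network Samples and Neighborhood Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Fotakis, Pittas, and Skoulakis (2021) showed that two incomplete samples of a network and a constant number of neighborhood queries suffice to estimate its number of edges and, more generally, of $k$-cliques. We give a short, self-contained proof for the same estimator, covering all $k \ge 2$ at once. The main observation is that a vertex can escape the queries only if a single binomial variable falls below a deterministic threshold. The proof also weakens the density assumption and lowers the query bound to $4^{k-1}/((1-p)^{2(k-1)}\epsilon^2\delta)$, where $p$ is the probability that a vertex is hidden.

## 1 Introduction

When part of a network is missing at random, a subgraph count can be estimated by reweighting the copies that survive. Such an estimate is unbiased but may be unreliable, because one vertex of large degree can decide the fate of many copies. A natural remedy is to query a few such vertices for their true neighborhoods. The difficulty is that these vertices must themselves be identified from incomplete data.

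**Relation to Previous Work.** Fotakis, Pittas, and Skoulakis (2021), henceforth FPS, introduced the model and the estimator studied here. Their main results are guarantees for edges (their Theorem 3) and for $k$-cliques (their Theorem 4). For edges, they first bound the variance in terms of the unqueried vertices, and then control those vertices in three steps:

1. They analyze an ideal query set, formed by the largest true degrees.
2. They argue that the observed degree of a hidden vertex is close to a fixed multiple of its true degree.
3. They pass from the ideal query set to the actual one by a Re-sorting Lemma, which requires all the top degrees to be well preserved simultaneously.

For $k$-cliques, they report that the same plan works with additional technical effort. We are not aware of another proof of these results. We replace the three steps, for every $k$, by one calculation about a single vertex.

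**The Model and the Estimator.** Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges, and let $p\in(0,1)$. To draw a *sample*, declare each vertex *hidden* independently with probability $p$, call the others *visible*, and delete the edges whose endpoints are both hidden. The estimator receives $p$ and two independent samples $G_1,G_2$. A *query* to a vertex returns its neighborhood in $G$.

Let $\pi_i$ be the probability that at most one of $i$ given vertices is hidden:
$$\pi_i=(1-p)^i+ip(1-p)^{i-1}.$$
Thus $1=\pi_0=\pi_1\ge\pi_2\ge\cdots$ and $\pi_k\ge(1-p)^{k-1}$.

> **Algorithm 1** The FPS Estimator with $q$ Queries.
>
> 1. Let $Q$ consist of $q$ vertices of largest degree in $G_1$. Break ties in any way that does not depend on $G_2$, and take $Q=V$ if $q\ge n$.
> 2. Query the vertices of $Q$, and add the revealed edges to $G_2$ to form $G'$.
> 3. Return $\hat\rho=\sum_C 1/\pi_{|C\setminus Q|}$, where $C$ ranges over the $k$-cliques of $G'$.

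This is Algorithm 2 of FPS, with its cases collected into one sum. For $k=2$, it is their Algorithm 1.

**Notation.** Fix $k\ge2$, and put $\ell=k-1$ and $r=1-p$. We write $\rho$ for the number of $k$-cliques of $G$, $d(v)$ for the degree of $v$ in $G$, and
$$w(v)=\binom{d(v)}{\ell},\qquad s=\sum_{v\in V}w(v).$$
So $s$ is the star count $s_{k-1}(G)$ of FPS, and $v$ lies in at most $w(v)$ of the $k$-cliques.

### Our Contributions: Results and Techniques

We prove the following.

**Theorem 1.** *Let $\epsilon,\delta>0$ and*
$$q^*=\Big(\frac1{\pi_k}-1\Big)\Big(\frac{4}{1-p}\Big)^{k-1}\frac1{\epsilon^2\delta}.$$
*If $s\ge\min\{n,q^*\}$, then Algorithm 1 with any $q\ge\lfloor q^*\rfloor$ satisfies $\mathbb P\big[|\hat\rho-\rho|>\epsilon s\big]\le\delta$.*

Theorem 1 contains both guarantees of FPS, as we verify in Section 3. In the table, every query bound is to be multiplied by $1/(\epsilon^2\delta)$.

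| Task | Analysis | Assumption | Queries |
|---|---|---|---|
| Edges, error $\epsilon m$ | FPS, Theorem 3 | $m\ge n\log n$ | $\Theta\big(p^2/(1-p)^5\big)$ |
| | This work | $m\ge n/2$ | $16p^2/(1-p)^2$ |
| $k$-cliques, error $\epsilon s$ | FPS, Theorem 4 | $s\ge n\log^{k-1}n$ | $\Theta\big(k^3(16(2k-1))^{2(k-1)}/(1-p)^{6(k-1)}\big)$ |
| | This work | $s\ge n$ | $4^{k-1}/(1-p)^{2(k-1)}$ |

The idea is that sampling never increases a degree. Hence a vertex whose observed degree exceeds the $(q+1)$-th largest *true* degree is always queried, whatever happens elsewhere in the network. By linearity of expectation, we can then treat each vertex separately. We need no concentration estimate for the degrees, no event on which many degrees are simultaneously accurate, and no comparison of sums over two query sets.

### Other Related Work

Weighting by inverse inclusion probabilities goes back to (Horvitz and Thompson 1952). Klusowski and Wu (2018) study such estimators for subgraph counts under a maximum degree bound and without queries. Their *neighborhood sampling* model is the one above, with the visible vertices marked.

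Our Lemma 1 is the standard covariance computation for these estimators, and plays the role of Lemma 1 of FPS. Bounding the $(q+1)$-th largest degree by averaging is in the spirit of their Lemma 3. Identity (2) below is classical and underlies the formulas for negative moments of the binomial distribution (see e.g., (Chao and Strawderman 1972)). Our contribution is the reduction (1) to a single binomial variable and its combination with that identity. We prove everything we use, apart from Markov's inequality.

## 2 Bounding the Error One Vertex at a Time

We first charge the mean squared error to the vertices that are not queried.

**Lemma 1.** *The output of Algorithm 1 satisfies*
$$\mathbb E\big[(\hat\rho-\rho)^2\big]\le\Big(\frac1{\pi_k}-1\Big)\sum_{v\in V}w(v)^2\,\mathbb P[v\notin Q].$$

*Proof.* Condition on $Q$, which is independent of the second sample. A $k$-clique $C$ of $G$ appears in $G'$ exactly when at most one vertex of $C\setminus Q$ is hidden in that sample. Let $X_C$ be the indicator of this event divided by its probability $\pi_{|C\setminus Q|}$. Then
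$$\hat\rho=\sum_C X_C,\qquad \mathbb E[X_C]=1,\qquad 0\le X_C\le 1/\pi_k.$$
So the conditional mean squared error is the sum, over all ordered pairs $(C,D)$ of $k$-cliques, of
$$\mathrm{Cov}[X_C,X_D]=\mathbb E[X_CX_D]-1\le 1/\pi_k-1.$$
If $C$ and $D$ share no vertex outside $Q$, then $X_C$ and $X_D$ are independent and the covariance is zero. At most $\sum_{v\notin Q}w(v)^2$ pairs remain. Averaging over $Q$ gives the claim. $\square$

The key step is that a vertex with large $w(v)$ is correspondingly unlikely to be missed.

**Lemma 2.** *If $q<n$, then every vertex $v$ satisfies*
$$w(v)\,\mathbb P[v\notin Q]\le\Big(\frac4r\Big)^{\ell}\max\Big\{1,\frac{s}{q+1}\Big\}.$$

*Proof.* Let $\tau$ be the $(q+1)$-th largest degree of $G$, counted with multiplicity, so that $\binom{\tau}{\ell}\le s/(q+1)$. Write $d=d(v)$, and let $B\sim\mathrm{Bin}(d,r)$ count the neighbors of $v$ that are visible in the first sample. The degree of $v$ in $G_1$ is at least $B$. If $v\notin Q$, then all $q+1$ vertices of $Q\cup\{v\}$ have degree at least $B$ in $G_1$, and hence in $G$. Therefore
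$$v\notin Q\ \Longrightarrow\ B\le\tau. \tag{1}$$

Let $B'\sim\mathrm{Bin}(d+\ell,r)$. For $0\le b\le d$,
$$r^\ell\binom{d+\ell}{\ell}\,\mathbb P[B=b]=\binom{b+\ell}{\ell}\,\mathbb P[B'=b+\ell], \tag{2}$$
since both sides equal $\frac{(d+\ell)!}{\ell!\,b!\,(d-b)!}\,r^{b+\ell}p^{d-b}$. Sum (2) over $b\le\min\{\tau,d\}$. On the right, each coefficient is at most $\binom{\tau+\ell}{\ell}$ and the probabilities add up to at most $1$. Using (1) and $w(v)\le\binom{d+\ell}{\ell}$, we get
$$r^\ell\,w(v)\,\mathbb P[v\notin Q]\le\binom{\tau+\ell}{\ell}.$$

If $\tau<\ell$, the right side is at most $\binom{2\ell}{\ell}\le4^\ell$. For $\tau\ge\ell$, the ratio
$$\binom{\tau+\ell}{\ell}\Big/\binom{\tau}{\ell}=\prod_{i=0}^{\ell-1}\Big(1+\frac{\ell}{\tau-i}\Big)$$
decreases in $\tau$ from its initial value $\binom{2\ell}{\ell}$. In that case the right side is at most $4^\ell\binom\tau\ell\le4^\ell s/(q+1)$. $\square$

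## 3 Estimating the Number of Edges and $k$-Cliques

The theorem follows by substituting one lemma into the other.

*Proof of Theorem 1.* If $q\ge n$, every vertex is queried and $\hat\rho=\rho$. Otherwise $n\ge q+1>q^*$, so the hypothesis gives $s\ge q^*>0$. Hence $\max\{1,s/(q+1)\}\le s/q^*$. By Lemmas 1 and 2,
$$\mathbb E\big[(\hat\rho-\rho)^2\big]\le\Big(\frac1{\pi_k}-1\Big)\Big(\frac4r\Big)^{\ell}\,\frac{s}{q^*}\sum_{v\in V}w(v)=\delta\epsilon^2s^2.$$
Markov's inequality, applied to $(\hat\rho-\rho)^2$, completes the proof. $\square$

It remains to read off the two guarantees of FPS.

**Cliques.** Since $\pi_k\ge(1-p)^{k-1}$,
$$q^*\le\frac{4^{k-1}}{(1-p)^{2(k-1)}\epsilon^2\delta}\le\frac{k^3(16(2k-1))^{2(k-1)}}{(1-p)^{6(k-1)}\epsilon^2\delta}.$$
The assumption $s\ge n\log^{k-1}n$ gives $s\ge n$ when $n\ge3$. When $n\le2$, either $G$ has no $k$-clique and the output is exact, or $k=2$ and $s=n=2$. So Theorem 1 implies Theorem 4 of FPS.

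**Edges.** For $k=2$ we have $\rho=m$, $s=2m$ and $\pi_2=1-p^2$. Apply Theorem 1 with $\epsilon/2$ in place of $\epsilon$, so that
$$q^*=\frac{16p^2}{(1-p^2)(1-p)\epsilon^2\delta}\le\frac{16p^2}{(1-p)^2\epsilon^2\delta}.$$
Whenever $m\ge n/2$ and $q\ge\lfloor q^*\rfloor$, the output is within $\epsilon m$ of $m$ with probability at least $1-\delta$. This implies Theorem 3 of FPS, and it covers every network without isolated vertices.

**The Role of the Assumption.** Some lower bound on $s$ is needed in Theorem 1. Let $G$ consist of one $k$-clique and at least $q$ isolated vertices, and break ties in favor of the isolated vertices. With probability $p^{2k}$, the whole clique is hidden in both samples. The output is then $0$, while $\rho=1$ and $s=k$. So for $\epsilon<1/k$ and $\delta<p^{2k}$, no fixed number of queries works for all networks.
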